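\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dar}{\textsc{Dial-a-Ride}}
\newcommand{\alg}{\textsc{Headstart}}
\newcommand{\lazy}{\textsc{Lazy}}
\newcommand{\opt}{\textsc{Opt}}

\title{A 7/3-Competitive Algorithm for\\ Open Online Dial-a-Ride on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online \dar{} on the line, a server of unit speed receives transportation requests over time and has to complete them as early as possible. We consider the open, non-preemptive version. Birx and Disser proved a competitive ratio of $2.94$ for \textsc{Smartstart}. The best published bound is now $2.457$, attained by the algorithm \lazy{} [WADS'23], and the best published lower bound is $2.0585$.

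We give a deterministic algorithm with competitive ratio exactly $7/3$ for every server capacity. This also improves the bound of $2.366$ for the half-line. Like its predecessors, the algorithm uses exact offline solutions. Unlike \lazy, it may begin to serve requests before the time reaches the offline optimum of the known requests. For capacity~$1$ we show that this is necessary: deterministic algorithms that wait this long before their first pickup have competitive ratio at least $19/8$.
\end{abstract}

\section{Introduction}

An elevator has to decide where to go before it knows who will call next, and once a passenger has entered, it cannot take this decision back. \emph{Online \dar{} on the line} models this situation. A server of capacity $c\in\mathbb N\cup\{\infty\}$ receives transportation requests over time, and its completion time is compared with that of an optimal offline solution. We study the \emph{open, non-preemptive} version, in which the server may finish anywhere and may unload a request only at its destination.

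Birx and Disser~\cite{BD} showed that the algorithm \textsc{Smartstart} of Ascheuer et al.~\cite{AKR}, with its best parameter, has competitive ratio roughly $2.94$ for this problem. Birx, Disser and Schewior~\cite{BDS} lowered the upper bound to $2.6662$ and proved a lower bound of $2.0585$ for deterministic algorithms and finite capacity. Balig\'acs et al.~\cite{BDMW} then introduced \lazy. This algorithm waits until a multiple of the current offline optimum, and it returns to the origin when a new request leaves enough time to do so. Its ratio was first bounded by $2.618$. It was later determined to be $\frac32+\sqrt{11/12}\approx2.457$, both on the line and in general metric spaces, and $\frac12(3+\sqrt3)\approx2.366$ on the half-line~\cite{BDSW}. To our knowledge, these are the best published upper bounds.

\subparagraph*{Results and techniques.}
We present a deterministic algorithm, \alg, whose competitive ratio on the line is exactly $7/3$ for every capacity (Theorem~\ref{thm:main}). As in the works above, we do not restrict its computation time.

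By default, \alg{} follows an optimal solution with a delay of $4/3$ times its duration. This can fail if a new request makes the optimum end far from where the server is heading. We measure this risk by a single quantity~$D$. If $D$ is small, the default is good enough. For most other instances, the server either starts earlier or reconsiders its plan at an extreme request position, where we can assume that it is empty (Propositions~\ref{prop:easy} and~\ref{prop:detour}).

The remaining instances extend far to both sides of the origin. We show that their extent is known by half the optimal completion time. This leaves room for an early tour that clears one side (Lemma~\ref{lem:clear}). The server can later start towards the cleared side without being tied down by a long ride (Proposition~\ref{prop:critical}).

We also show that some early service is unavoidable. For $c=1$, a deterministic algorithm that never makes its first pickup before the time reaches the current offline optimum has competitive ratio at least $19/8>7/3$ (Theorem~\ref{thm:patient}).

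\subparagraph*{Significance.}
For finite capacity, the range for the deterministic competitive ratio on the line shrinks from $[2.0585,2.457]$ to $[2.0585,7/3]$. The new upper bound holds on the half-line as well. By Theorem~\ref{thm:patient}, it cannot be obtained for all capacities by keeping the initial waiting period of \lazy{} and improving only its later decisions.

\subparagraph*{Further related work.}
Waiting relative to the current optimum and returning to the origin are ideas of \lazy~\cite{BDMW}. Our Lemma~\ref{lem:reach} builds on case distinctions from \cite[Lemma~3.2]{BD} and \cite[Lemmas~2 and~5]{BDSW}. Shortening a schedule by removing its outer parts is used in \cite[Lemma~3.4]{BD}.

Birx~\cite{Birx} proved a lower bound of $2.5$ for schedule-based algorithms, which never interrupt a schedule. Bjelde et al.~\cite{Bjelde} gave a $(1+\sqrt2)$-competitive algorithm for the open, preemptive problem on the line, and showed that the ratio of open online TSP on the line is roughly $2.04$. For open online TSP on the half-line, see~\cite{BDT}. The closed version of online \dar{} has competitive ratio $2$ in general metric spaces~\cite{AKR}.

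\section{Preliminaries}

An instance $\sigma$ is a finite set of requests $(a,b;r)$ with source $a\in\mathbb R$, destination $b\in\mathbb R$ and release time $r\ge0$. A request becomes known, and may be picked up, from time $r$ on. The server starts in the origin at time~$0$, moves with speed at most~$1$, and carries at most $c$ requests. We disregard requests $(0,0;0)$, which can be served at once. An algorithm is $\rho$-competitive if it always makes its last delivery by time $\rho\cdot\opt(\sigma)$, where $\opt(\sigma)$ is the optimal offline completion time.

A \emph{solution} $G$ for a set of requests is a schedule that starts in the origin at time $0$ and serves these requests. We write $|G|$ for its duration and $G(v)$ for its position at time $v$. The server \emph{follows $G$ with delay $s$} if it does at time $s+v$ what $G$ does at time $v$, omitting requests that are already served.

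Let $\sigma_{\le t}$ be the set of requests released by time $t$, and let $T(t)=\opt(\sigma_{\le t})$. Note that $T(r)\ge r$ for every release time $r$. We fix an optimal solution $P_t$ that depends only on $\sigma_{\le t}$. The \emph{span} $[-L(t),R(t)]$ is the smallest interval containing the origin and all sources and destinations in $\sigma_{\le t}$. Every solution visits every point of the span. We choose all solutions used by the algorithm so that they stay in the span and have the following property.

\begin{lemma}\label{lem:empty}
Without changing its trajectory, we may assume that a solution delivers its entire load when it first reaches an end of the span.
\end{lemma}
\begin{proof}
Suppose $(a,b;r)$ is carried through the first visit to the right end. If $a\le b$, the solution passes $b$ between the pickup and this visit, and we deliver the request there. If $a>b$, it passes $a$ between this visit and the delivery, and we postpone the pickup. The left end is symmetric. These changes only shrink the periods for which requests are carried.
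\end{proof}

When we consider a fixed time $t$, we scale time and space so that $T(t)=1$, and write $P,L,R$ for $P_t,L(t),R(t)$. Let $p$ be the end point of $P$. Let $W_+$ and $W_-$ be the minimum durations of solutions that end in $R$ and in $-L$, respectively. Both are at least $1$. For $q\in[-L,R]$, define
\[
d(q)=\max\{R-q,\;q+L\},\qquad \Phi(q)=\max\{R-q-W_+,\;q+L-W_-\}.
\]
We reflect the line, if necessary, so that the first term attains the maximum in $\Phi(p)$. Let $Q$ be a solution of duration $W_+$ that ends in $R$, and set
\[
\eta=W_+-1,\qquad g=R-\eta,\qquad h=-p,\qquad w=L+R,
\]
\[
D=1+\Phi(p)=g+h.
\]
Thus $D$ is the time lost by reaching $R$ via $P$ instead of $Q$. All choices are fixed for each set of requests.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] $2R+h\le1$, \ $2L+g\le1$, \ $|p|+D\le1$, \ $D\le\frac23$, \ and $d(p)\le\frac12(1+|p|)$.
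\item[(b)] If a request with release time $r$ has source or destination $x$, then
\[
r\le\min\{1-h-x,\;1-g+x\}\le1-\tfrac D2 .
\]
If $x\in\{-L,R\}$, then $r\le1-D$.
\item[(c)] If $D>\frac49$, then $|p|<\frac59$, \ $p+L\le\frac13$, \ and $d(p)=R-p<\frac79$.
\item[(d)] If $D>\frac49+\frac43R$, then $h>\frac49$ and $R<\frac1{15}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first three inequalities hold because $P$ visits $R$, and $Q$ visits $-L$ and $p$. Since $g\le R$ and $h\le L$, adding the first two gives $3D\le2$. Let $z$ be the end of the span farthest from $p$. Then $|z|+d(p)\le1$ and $d(p)\le|z|+|p|$, which gives the last inequality.

(b) Both $P$ and $Q$ visit $x$ at time $r$ or later. Hence $r+x-p\le1$ and $r+R-x\le1+\eta$. The other claims follow from $D=g+h$, $g\le R$ and $h\le L$.

(c) Since $P$ visits both ends of the span, we have $3\min\{R-p,p+L\}\le1$. As $R-p\ge D>\frac13$, the minimum is $p+L$. The rest follows from (a).

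(d) We have $h\ge D-R>\frac49+\frac R3$, and so $1\ge h+D>\frac89+\frac53R$.
\end{proof}

A request \emph{belongs to} the right or left side if its destination is positive or negative, respectively. A side is \emph{clear up to} $t$ if all known requests that belong to it and have release time at most $t$ are served. A \emph{clearing tour} at time $t$ starts and ends in the origin and serves exactly the unserved requests of $\sigma_{\le t}$ that belong to one side. Let $C(t)$ be the minimum duration of such a tour, taken over both sides.

At any time, \alg{} is idle, on a clearing tour, or in a \emph{run}. In a run, it follows a schedule $S$ with some delay $s$. The run either ends up \emph{committing} to serve all requests released by some \emph{cutoff} time, or it is \emph{cancelled}. We specify the reaction of each run to new requests in Section~\ref{sec:upper}, together with its analysis. Below, $\kappa$ is the most recent cutoff, initially~$0$.

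\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: \alg.}
\smallskip\hrule\smallskip
\noindent While idle, the server is empty, moves to the origin at unit speed, and waits there. If there are unserved requests at the current time $t$, normalize $T(t)=1$ and select the first rule that applies.
\begin{description}
\item[Rule 1:] $\kappa\ge\frac16$. Let $f$ be the first time at which $P$ picks up an unserved request, and let $x=P(f)$. The schedule $S$ waits in the origin until time $f-|x|$, moves to $x$, and continues like $P$. Set $s=\frac43$.
\item[Rule 2:] $D\le\frac49$. Set $S=P$ and $s=\frac43$.
\item[Rule 3:] $D>\frac49+\frac43R$. Set $S=P$ and $s=\frac79$.
\item[Rule 4:] $29D\le\frac{32}3+16\max\{h,R+\eta\}$. Set $S=P$ and $s=\frac43$.
\item[Rule 5:] All other cases. Let $\gamma=\frac34w-\frac29$.
\begin{enumerate}
\item[(a)] If the left side is clear up to $\frac{11}{21}$, let $S$ be $P$ up to its last visit to $p+\frac D2-\frac29$, and set $s=\frac43$.
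\item[(b)] Otherwise, if the right side is clear up to $\gamma$, set $S=P$ and $s=\frac43$.
\item[(c)] Otherwise, set $S=Q$ and $s=\frac43-\eta$.
\end{enumerate}
\end{description}
Under Rule 1, begin a run as soon as $t\in[s,s+f]$ and the server is in $S(t-s)$. Under the other rules, begin a run from the origin at time $s$. If no run begins, the server is in the origin, and
\begin{equation}\label{eq:trigger}
0<\tfrac34C(t)\le t\le\tfrac43T(t)-C(t),\qquad \min\{L(t),R(t)\}\ge\tfrac16T(t),
\end{equation}
then execute a shortest clearing tour, ignoring new requests.
\smallskip\hrule\medskip

By \eqref{eq:trigger}, a clearing tour that begins at time $t$ ends no later than
\begin{equation}\label{eq:tourend}
\min\left\{\tfrac73t,\;\tfrac43T(t),\;8L(t),\;8R(t)\right\}.
\end{equation}

\section{Upper Bound for the Open Version}\label{sec:upper}

We show by induction that every run is good in the following sense, and then that the server never misses the beginning of a run.

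\begin{definition}\label{def:good}
A run is \emph{good} if it ends in one of two ways.

\emph{Commitment.} At some time $t$, the server fixes a cutoff $\kappa\le t$ and a schedule, which it completes while ignoring new requests. It finishes at a time $F$ in a position $q$. It is then empty, and the served requests are exactly $\sigma_{\le\kappa}$. These include all requests known when the run began. Moreover:
\begin{enumerate}
\item[(C1)] $F\le\frac73T(t)$ and $F+|q|\le3\kappa$.
\item[(C2)] If $t'\ge t$ and $P_{t'}$ picks up a request released after $\kappa$ at time $f$ in position $x$, then $F+|q-x|\le f+\frac43T(t')$.
\end{enumerate}

\emph{Cancellation.} The run began at a time $t_0\ge T(t_0)$, and it ends at a time $t\le\frac43T(t)$ with the empty server in the origin. There is a release time in $(t_0,t]$, and every such release time $r$ satisfies $T(r)\le\frac97r$.
\end{definition}

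Condition (C2) says that the server can catch up with any later optimum. The cutoffs of good runs never decrease.

In the analysis of a run, the requests known at its beginning are \emph{old} and all others are \emph{new}. The scaling and the notation $P,Q,L,R,D,\Phi,\dots$ refer to the old requests. We verify (C2) with the next lemma. Note that $T(t')$ in (C2) is at least $T(t)$. It is also at least $t$ if nothing was released in $(\kappa,t]$.

\begin{lemma}\label{lem:reach}
Let $G$ be a solution for a superset of the old requests with $|G|\ge\theta$. Let $\kappa\le f\le|G|$ and $q\in[-L,R]$. Then
\begin{equation}\label{eq:reach}
F+|q-G(f)|\le f+\tfrac43|G|
\end{equation}
holds under either of the following conditions:
\begin{enumerate}
\item[(A)] $F-|q|\le\frac43\theta$ and $F\le2\kappa+\frac13\theta$;
\item[(B)] $F+\Phi(q)\le\frac43\theta$ and $F+d(q)\le2\kappa+\frac13\theta$.
\end{enumerate}
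\end{lemma}
\begin{proof}
Let $x=G(f)$. For (A), recall that $G$ visits $q$. If it does so by time $f$, then $|q-x|\le f-|q|$, and we use the first inequality. Otherwise $|q-x|\le|G|-f\le|G|+f-2\kappa$, and we use the second.

For (B), suppose first that $G$ completes the old requests at a time $f_0\le f$ in a position $z$. Then $W_+\le f_0+R-z$, so $x\le z+f-f_0\le f+R-W_+$. Together with the symmetric bound this gives $|q-x|\le f+\Phi(q)$, and we use the first inequality. Otherwise $G$ visits $[-L,R]$ after time $f$. Then $|q-x|\le d(q)+|G|-f\le d(q)+|G|+f-2\kappa$, and we use the second.
\end{proof}

\begin{corollary}\label{cor:default}
Inequality \eqref{eq:reach} holds for $F=\frac73$, $q=p$, $\kappa=\frac43$ and $\theta=\max\{\frac43,1+\frac34D\}$. These values of $F,q,\kappa$ also satisfy (C1).
\end{corollary}
\begin{proof}
If $|p|\ge\frac59$, then (A) holds. Otherwise $d(p)\le\frac79$ by Lemma~\ref{lem:basic}(a), and (B) holds. Finally, $F+|p|\le\frac{10}3<3\kappa$.
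\end{proof}

Next we describe how the server abandons a schedule $S$ of duration $\ell$ with end point $q$, which it follows with delay $s$. Suppose that at time $s+v$ we are given a path of length $U$ to the origin along which the server can deliver its load. To \emph{retreat}, the server takes this path at unit speed without picking anything up. If a request is released at a time $r\in[s+v,s+v+U]$ with $T(r)>\frac97r$, the server commits, with cutoff $s$, to walking back to $S(v)$ and completing $S$. Otherwise the run is cancelled at the end of the path.

\begin{lemma}\label{lem:retreat}
Let $s\ge1$. Suppose that the first new request is released in $(s,s+v]$, that $T(r)\le\frac97r$ for all release times $r\in(s,s+v)$, and that $s+v+U\le\frac43T(s+v)$. Then retreating yields a good run, provided that
\begin{equation}\label{eq:retreat}
7(\ell-|q|)+2U\le5s+12v,\qquad 7\ell+11U\le10s,\qquad \ell+|q|+2U\le2s .
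\end{equation}
\end{lemma}
\begin{proof}
For a cancellation this is immediate. Suppose the server commits at time $r=s+v+\delta$, where $0\le\delta\le U$. Then $F\le s+\ell+2\delta$. The first two inequalities in \eqref{eq:retreat} give $F-|q|\le\frac{12}7r$ and $F\le2s+\frac37r$. This is (A) for $\kappa=s$ and $\theta=\frac97r<T(r)$, so (C2) holds. It also follows that $F\le\frac73\theta$. The third inequality gives $F+|q|\le3s$.
\end{proof}

We now go through the rules.

\begin{proposition}\label{prop:easy}
Runs under Rules 1, 2 and 3 can be continued online so that they are good.
\end{proposition}
\begin{proof}
Under Rule 2, the server commits to $P$ at once, with cutoff $\frac43$. Corollary~\ref{cor:default} applies with $\theta=\frac43$.

Under Rule 3, it commits to $P$ at once, with cutoff $\frac79$. Here $F=\frac{16}9$, and $\frac49<|p|<\frac59$ by Lemma~\ref{lem:basic}. Hence (C1) holds, and so does (A) with $\theta=1$.

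Under Rule 1, the server decides at time $\frac32$, or immediately if the run begins later. If there is no new request, or if $T(\frac32)\ge\frac32$, it commits to completing $S$ with cutoff $\frac43$. Corollary~\ref{cor:default} applies because $1+\frac34D\le\frac32$.

Otherwise $\frac43<T(\frac32)<\frac32$. All unserved old requests were released after the previous cutoff, so $f>\frac16$ and the server is still empty. It retreats straight to the origin, with $s=\frac43$, $\ell=1$, $|q|\le1$ and $U\le v=\frac16$. These values satisfy \eqref{eq:retreat}. Moreover, $T(\frac32)<\frac97s$ and $s+v+U\le\frac53<\frac43T(\frac32)$. Thus Lemma~\ref{lem:retreat} applies.
\end{proof}

Under Rule 4, the server decides when it reaches $R$. Besides continuing and retreating, it may then serve the new requests on a detour.

\begin{proposition}\label{prop:detour}
Runs under Rule 4 can be continued online so that they are good.
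\end{proposition}
\begin{proof}
Here $\frac49<D\le\frac49+\frac43R$. By Lemma~\ref{lem:basic}(a), both $h$ and $R+\eta=2R+h-D$ are at most $1-D$. The condition of Rule 4 therefore implies $D\le\frac{16}{27}$.

Let $u\ge R$ be the time at which $P$ first reaches $R$. By Lemma~\ref{lem:empty}, the server is empty in $R$ at time
\[
t_R=\tfrac43+u\ge1+\tfrac34D .
\]
If there is no new request by then, it commits to completing $P$ with cutoff $\frac43$, and Corollary~\ref{cor:default} applies. Otherwise let
\[
G=P_{t_R},\qquad |G|=\tfrac43+\tau\quad(\tau>0),\qquad x=G(\tfrac43).
\]
If $1+|p-x|\le\frac43|G|$, the server makes the same commitment. Then (C2) holds for $G$ because $|p-G(f)|\le|p-x|+f-\frac43$. After any further release, the optimum exceeds $t_R$, and Corollary~\ref{cor:default} applies.

From now on, assume $1+|p-x|>\frac43|G|$. Corollary~\ref{cor:default} with $f=\frac43$ shows that $|G|<1+\frac34D$. Hence
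\begin{equation}\label{eq:tau}
\tfrac49+\tfrac43\tau<D\qquad\text{and}\qquad\tau<\tfrac19 .
\end{equation}
Furthermore, $|p-x|>\frac79+\frac43\tau>d(p)+\tau$. So $G$ stays outside $[-L,R]$ from time $\frac43$ on, and it completes the old requests at a time in $[1,\frac43]$. If $x<-L$, this would give $|p-x|\le p+L+\frac13\le\frac23$, which is false. Thus $G$ passes $R$ after completing the old requests, and
\[
x=R+\xi\qquad\text{with}\qquad0<\xi\le\tfrac13-\eta .
\]

\paragraph*{Case 1: $u+R\le\frac49+\frac43\tau$.}
The server retreats straight to the origin, with $s=\frac43$, $\ell=1$, $v=u$ and $U=R$. The case assumption says that $s+v+U\le\frac43|G|$. By \eqref{eq:tau} we have $|G|<\frac97s$ and $2R<D$, so $R<\frac13$. Since $|p|+R\ge D>\frac49$, we get $7(1-|p|)+2R<\frac{35}9+9R<5s+12u$. The other two inequalities in \eqref{eq:retreat} follow from $R<\frac13$ and $|p|<\frac59$. Thus Lemma~\ref{lem:retreat} applies.

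\paragraph*{Case 2: $u+R>\frac49+\frac43\tau$.}
Note that $u>\frac29$. Let $N=\min\{D,u+R\}$. We claim that
\begin{equation}\label{eq:N}
12D+17N\le\tfrac{32}3+16(u+\eta).
\end{equation}
If $h\le R+\eta$, this follows from the condition of Rule 4, $N\le D$ and $R\le u$. If $h>R+\eta$, it follows from that condition and
\[
12D+17N\le13D+16(u+R)=29D-16h+16(u+\eta).
\]
Substituting $N>\frac49+\frac43\tau$ and $\eta\le\frac13-\xi$ into \eqref{eq:N} yields
\[
D+\tfrac{17}9\tau+\tfrac43\xi\le\tfrac{19}{27}+\tfrac43u .
\]
With $t_1=\frac73|G|-(2\tau+\xi+1-u)=\frac{19}9+u+\frac\tau3-\xi$, this is equivalent to
\begin{equation}\label{eq:key}
\tfrac73|G|+\Phi(p)\le\tfrac43t_1 .
\end{equation}
The server waits in $R$ until time $t_1-\xi>t_R$ and then moves to $x$. We will use two observations. First,
\begin{equation}\label{eq:four}
\tfrac73|G|+|p|<\tfrac73\cdot\tfrac{13}9+\tfrac59<4 .
\end{equation}
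Second, $d(p)=\Phi(p)+1+\eta\le\Phi(p)+\frac43$. So for $q=p$ and $\kappa=\theta\ge\frac43$, the first inequality of (B) implies the second.

Suppose that nothing is released in $(t_R,t_1]$. At time $t_1$, the server commits with cutoff $t_1$ to the following schedule. It follows the part of $G$ after time $\frac43$, serving only new requests, returns to $R$, and completes $P$. These steps take time at most $\tau$, $\xi+\tau$ and $1-u$, so $F\le\frac73|G|$. Now \eqref{eq:four} gives (C1), and \eqref{eq:key} gives (B) with $\kappa=\theta=t_1$.

Otherwise, let $r$ be the first release time in $(t_R,t_1]$. At this time the server is empty in a position $R+\delta$ with $0\le\delta\le\xi$. It commits, with cutoff $\frac43$, to returning to $R$ and completing $P$. Then $F=r+\delta+1-u\le\frac73|G|$, and \eqref{eq:four} gives (C1). We claim that
\begin{equation}\label{eq:fallback}
F+\Phi(p)+\tau\le\tfrac43r .
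\end{equation}
For $\delta=0$, this follows from $D+\tau<\frac{19}{27}<\frac49+\frac43u\le u+\frac r3$. For $\delta>0$, we have $F=\frac73|G|-2\tau-2(t_1-r)$, and it follows from \eqref{eq:key}.

It remains to check (C2), where now $T(t')\ge r$. For a request released at time $r$ or later, \eqref{eq:fallback} lets us apply Lemma~\ref{lem:reach}(B) with $\kappa=\theta=r$. Any other new request is served by $G$ after time $\frac43$, so its source $x'$ is within distance $\tau$ of $x$. Every solution picks it up at a time $f>\frac43$. Therefore
\[
|p-x'|\le R-p+\xi+\tau\le\Phi(p)+\tfrac43+\tau<\Phi(p)+f+\tau ,
\]
and (C2) again follows from \eqref{eq:fallback}.
\end{proof}

We turn to Rule 5. The next lemma shows that it applies only to instances that extend far to both sides.

\begin{lemma}\label{lem:critical}
Suppose Rule 5 applies, and let $m=\min\{g,h-2\eta\}$. Then
\[
m>\tfrac5{27},\qquad\eta<\tfrac19,\qquad D>\tfrac{32}{63},\qquad D+m>\tfrac34,\qquad5D+11m>5,
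\]
\[
m+2\eta\le h\le L<\tfrac{11}{27},\qquad m+\eta\le R<\tfrac{11}{27},\qquad D\le w\le\tfrac{2+\eta}3,\qquad\gamma<\tfrac{11}{36}.
\]
\end{lemma}
\begin{proof}
We have $\max\{h,R+\eta\}=D-m$. Since Rule 4 does not apply,
\begin{equation}\label{eq:crit}
13D+16m>\tfrac{32}3 .
\end{equation}
The inequalities $2h+g\le1$ and $2R+h\le1$ give $2D\le1+m$, so \eqref{eq:crit} implies $m>\frac5{27}$. Since $2m\le D$, the left side of \eqref{eq:crit} is at most $21D$ and at most $14(D+m)$. Hence $D>\frac{32}{63}$ and $D+m>\frac{16}{21}>\frac34$. Next,
\[
5D+11m=\tfrac5{13}(13D+16m)+\tfrac{63}{13}m>5 ,
\]
and $1\ge2h+g\ge3m+4\eta$ gives $\eta<\frac19$. The bounds on $L$ and $R$ follow from the definitions and Lemma~\ref{lem:basic}(a). As $P$ visits both ends of the span and finishes left of the origin, we have $2R+L\le1$. Adding $2L+R\le1+\eta$ gives the upper bound on $w$, and hence the one on $\gamma$.
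\end{proof}

The following lemma is the reason for the clearing tours.

\begin{lemma}\label{lem:clear}
Suppose the server is idle at a time $\bar t\ge T(\bar t)=1$, Rule 5 applies, and all earlier runs were good. Then some side is clear up to $\gamma$.
\end{lemma}
\begin{proof}
We keep the scaling and notation of time $\bar t$. Let $t_0=\max\{\frac12,\frac73\gamma\}<\frac34$. We first show that every $t\in[\frac12,\frac34]$ satisfies
\begin{equation}\label{eq:window}
T(t)>\tfrac34,\qquad t_0+C(t)\le\tfrac43T(t),\qquad\tfrac74C(t)\le\tfrac43T(t).
\end{equation}
Since $1-D<\frac12$, Lemma~\ref{lem:basic}(b) shows that the span at time $t$ is already $[-L,R]$. Let $X$ be the distance from the origin to the end that $P_t$ visits first, and let $Y$ be the distance to the other end. Then $X,Y\ge m$, and
\[
1\ge T(t)\ge2X+Y=w+X>\tfrac34 .
\]
As $2w>1$, the solution $P_t$ does not return to the origin after reaching the second end. So its last visit to the origin takes place by time $T(t)-Y$, and by then it has served all requests that belong to the first side. Hence $C(t)\le T(t)-Y$, and
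\[
\tfrac43T(t)-C(t)\ge\tfrac13T(t)+Y\ge\tfrac13(2X+4Y).
\]
The right side equals $\frac23(w+Y)>\frac12$. It is also at least $\frac73\gamma=\frac74(X+Y)-\frac{14}{27}$, because
\[
13X+5Y=5(2X+Y)+3X\le5+\tfrac{11}9=\tfrac{56}9 .
\]
This proves the second inequality in \eqref{eq:window}.

In the same way, the parts of $P$ and $Q$ up to their last visits to the origin show that $C(t)\le1-h$ and $C(t)\le1-g$. Using $\min\{g,h\}\le Y$ and $5D+11Y>5$, we obtain
\[
C(t)\le1-D+Y\le\tfrac{16}5Y\le\tfrac{16}5\bigl(T(t)-C(t)\bigr).
\]
This is the third inequality in \eqref{eq:window}.

Next we show that no run meets the interval $[\frac12,\frac34]$. Since Rule 1 does not apply at time $\bar t$, all earlier cutoffs are below $\frac16$. By (C1), every committed run ended early enough for the server to reach the origin before time $\frac12$. At each time $t$ in a cancelled run we have $T(t)\le\frac97t$, so no such run contains time $\frac12$. None begins in $[\frac12,\frac34]$ either, since $T(t)>t$ there.

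Now assume that neither side is clear up to $\gamma$ at time $\bar t$. Then no clearing tour began in $[\gamma,\bar t)$, and by \eqref{eq:tourend} all earlier ones ended before $t_0$. So the server is idle in the origin throughout $[t_0,\frac34]$. On this interval, $C$ is a positive, non-decreasing, right-continuous step function bounded by $1$. Let $t$ be the first time in the interval with $t\ge\frac34C(t)$. Then $t=t_0$ or $t=\frac34C(t)$. In both cases, \eqref{eq:window} gives $t+C(t)\le\frac43T(t)$. Also $L,R>\frac16$. Thus \eqref{eq:trigger} holds and a clearing tour begins at time $t\ge\gamma$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:critical}
If all earlier runs were good, a run under Rule 5 can be continued online so that it is good.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:critical} throughout.

\paragraph*{Case 1: Rule 5(a).}
Let $\Delta=\frac D2-\frac29\in(0,\frac19]$ and $q=p+\Delta<0$. By Lemma~\ref{lem:basic}(b), an old request with destination left of $q$ is released before
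\[
1-g+q=\tfrac79-\tfrac D2<\tfrac{11}{21},
\]
so it has been served. After its last visit to $q$, the solution $P$ stays left of $q$. Hence $S$ serves all remaining old requests.

The server commits to $S$ at once, with cutoff $\frac43$. Then $F\le\frac73-\Delta$, and (C1) holds. By Lemma~\ref{lem:basic}(c), we have $\Phi(q)\le\max\{D-1-\Delta,\;\Delta-\frac23\}$. So $F+\Phi(q)\le\frac{16}9$. Also $F+d(q)\le\frac73+w<\frac{28}9$. This is (B) with $\kappa=\theta=\frac43$.

\paragraph*{Case 2: Rule 5(b) or 5(c).}
Under Rule 5(b), let $\varepsilon=0$ and $z=R$. Under Rule 5(c), let $\varepsilon=\eta$ and $z=-L$. The side of $z$ is clear up to $\gamma$; under Rule 5(c), this follows from Lemma~\ref{lem:clear}. In both cases, $S$ has duration $\ell=1+\varepsilon$ and is followed with delay $s=\frac43-\varepsilon$. Its end point $q$ satisfies $|q|<\frac{11}{27}$ and $\ell-|q|\le1-m<\frac{22}{27}$.

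Let $\theta=1+\frac34w>\frac43$. If no new request is released by time $\theta$, the server commits to completing $S$ with cutoff $\theta$. Then $F=\frac73$, and (C1) holds. Since $\Phi(q)\le w-1$ and $d(q)\le w$, condition (B) holds with $\kappa=\theta$.

Otherwise the server retreats at the first new release time $s+v\le\theta$. We have to find a suitable path. Note that
\[
v\le\tfrac34w-\tfrac13+\varepsilon\le\min\left\{\gamma,\;\tfrac16+\tfrac\eta4+\varepsilon\right\}<|z| .
\]
Let $u>v$ be the time at which $S$ first reaches $z$, and let $v_0$ be its last time in the origin before $u$. After $v_0$, the schedule moves to $z$ and then to $q$, which lies on the other side. Therefore
\[
v_0\le\ell-2|z|-|q|\le1-3m-4\eta<\tfrac49-4\varepsilon .
\]
Consider an unserved request that $S$ picks up by time $v$. It was released by time $\gamma$, so it does not belong to the side of $z$. By Lemma~\ref{lem:empty}, it is delivered by time $u$. During $(v_0,u]$, the schedule is strictly on the side of $z$. Hence the request is delivered by time $v_0$.

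If $v<v_0$, the server can thus retreat along the trajectory of $S$ up to $v_0$, and $U<\frac49-4\varepsilon$. If $v\ge v_0$, it is empty and retreats straight to the origin, and $U\le v<\frac13$. In both cases,
\[
U+\varepsilon\le\tfrac49\qquad\text{and}\qquad2U+5\varepsilon\le\tfrac89+2v .
\]
The first bound gives $U\le\frac s3$, so $s+v+U\le\frac43T(s+v)$. By our bounds on $q$, the three inequalities in \eqref{eq:retreat} are implied by
\[
2U+5\varepsilon\le\tfrac{26}{27}+12v,\qquad11U+17\varepsilon\le\tfrac{19}3,\qquad2U+3\varepsilon\le\tfrac{34}{27}.
\]
These follow from the two bounds above and $\varepsilon<\frac19$. Thus Lemma~\ref{lem:retreat} applies.
\end{proof}

It remains to show that runs begin as prescribed. An \emph{event} is a time at which the server becomes idle or receives a request while idle. While the server is idle, the selected rule changes only at events.

\begin{lemma}\label{lem:start}
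Suppose there are unserved requests at an event $t$, and all earlier runs were good. Then the selected run begins, unless another request is released or a clearing tour begins first.
\end{lemma}
\begin{proof}
Normalize $T(t)=1$. If $t$ is a release time, or the end of a clearing tour or of a cancelled run, then $t\le\frac43$.

\paragraph*{Case 1: Rule 1 applies.}
If the last activity of the server was a clearing tour or a cancelled run, it is in the origin and the run begins at time $\frac43$. Otherwise it has been idle since finishing a committed run at time $F$ in position $q$. Then $t\le t_1:=\max\{F,\frac43\}$, and (C2) gives
\begin{equation}\label{eq:join}
F+|q-x|\le\tfrac43+f
\end{equation}
for the values $f,x$ of Rule 1. By symmetry, assume $x\ge0$.

If $q\le0$, then by \eqref{eq:join} the server is in the origin at time $\frac43+f-x\ge t_1$, and $S(f-x)=0$. So the run begins by that time. Now let $q>0$. At time $t_1$, the server is not to the left of $S(t_1-\frac43)$. This is clear for $t_1=\frac43$. For $t_1=F$, inequality \eqref{eq:join} gives $S(F-\frac43)\le\max\{0,x-|q-x|\}\le q$. At time $\frac43+f$, again by \eqref{eq:join}, the idle server is not to the right of $x=S(f)$. By continuity, the run begins between these two times.

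\paragraph*{Case 2: One of Rules 2--5 applies.}
Here $\kappa<\frac16$. By (C1), every committed run ended before time $\frac12$, and from that time on the server is in the origin whenever it is idle. So it suffices to show $t\le s$. This is clear if $s=\frac43$ or if $t$ is the end of a committed run. We are left with Rules 3 and 5(c), for which $D>\frac49$.

By Lemma~\ref{lem:basic}(b), all release times so far are below $\frac79\le s$. This settles the case that $t$ is a release time. It also shows that $t$ is not the end of a cancelled run, since then the latest release time $r$ would satisfy $1=T(r)\le\frac97r$.

Finally, let $t$ be the end of a clearing tour. Under Rule 3, the bound \eqref{eq:tourend} and Lemma~\ref{lem:basic}(d) give $t\le8R<\frac8{15}<s$. Under Rule 5(c), neither side is clear up to $\frac{11}{21}$, because $\gamma<\frac{11}{21}$. So the tour began before time $\frac{11}{21}$, and \eqref{eq:tourend} gives $t<\frac{11}9<\frac43-\eta=s$.
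\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
For every capacity $c\in\mathbb N\cup\{\infty\}$, the competitive ratio of \alg{} for open, non-preemptive online \dar{} is exactly $\frac73$, both on the line and on the half-line.
\end{theorem}
\begin{proof}
By induction and Propositions~\ref{prop:easy}, \ref{prop:detour} and~\ref{prop:critical}, all runs are good. Every clearing tour and every committed run serves a request, and a request is released during every cancelled run. So there are only finitely many tours and runs. By Lemma~\ref{lem:start}, all requests are eventually served. Clearing tours and cancelled runs end by time $\frac43\opt(\sigma)$, and committed runs end by time $\frac73\opt(\sigma)$. This proves the upper bound. The server never leaves the span of the known requests, so the algorithm can also be used on the half-line.

For the single request $(1,1;0)$, we have $\opt(\sigma)=1$ and $C(t)=D=0$. Rule 2 applies, and the server finishes at time $\frac73$.
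\end{proof}

\section{Lower Bound for Patient Algorithms}

We call an algorithm \emph{patient} if, on every instance, its first pickup takes place at a time $t\ge T(t)$. Its later behavior is unrestricted. \lazy{} is patient for every waiting parameter $\alpha\ge1$, whereas \alg{} is not.

As in \cite[Lemma~4.1]{BD}, we lure the server away from the origin. Here it has to leave a request behind. The last step, in which both remaining orders of service are expensive, is in the spirit of the lower bounds in~\cite{Bjelde,BDS}.

\begin{theorem}\label{thm:patient}
For $c=1$, every deterministic patient algorithm for open, non-preemptive online \dar{} on the line has competitive ratio at least $\frac{19}8$.
\end{theorem}
\begin{proof}
Suppose the ratio is smaller. Release $(0,1;0)$ and $(0,-1;0)$, for which the optimum is $3$. By symmetry, assume that the server first picks up $(0,1;0)$, at a time $t\ge3$. It finishes no earlier than $t+3$, so $t<\frac{33}8$.

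We maintain the following situation. At time $t$, the server picks up a request from $y$ to $z>y$, and $(0,-1;0)$ is still waiting. All requests released so far can be served by the trajectory that moves to $-1$ and then to the right without stopping. In particular, the optimum is at most $z+2$. The server cannot be empty in the origin before time $E=t+2z-y$. With $B=\frac8{11}E$, we require
\begin{equation}\label{eq:inv}
z\ge1,\qquad t-y\ge3,\qquad t\le E-2,\qquad t<B .
\end{equation}
This holds initially, with $y=0$ and $z=1$. It implies $E\ge2z+3\ge5$, and hence $B\ge\frac{40}{11}$, $z\le E-4$ and $z<B-2$.

Suppose first that $B<12$. For a sufficiently small $\varepsilon>0$, release $(y',z';t+\varepsilon)$ with
\[
y'=\max\{z,\;t+\varepsilon-2\}<z'=B-2 .
\]
The trajectory above serves this request too, so the optimum is at most $B$. If the server takes $(0,-1;0)$ first, it finishes no earlier than $E+2+z'=\frac{19}8B$, which is too late. So it picks up the new request first, at a time $t'$ with $t'-y'\ge t-y\ge3$.

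Let $E'=t'+2z'-y'$. The server finishes no earlier than $E'+1$, so $E'<\frac{19}8B-1$. Using $y'\le E-4+\varepsilon$ and $\frac{40}{11}\le B<12$, we obtain
\[
E'-t'=2z'-y'\ge\tfrac58B-\varepsilon>\max\left\{2,\;\tfrac3{11}\left(\tfrac{19}8B-1\right)\right\}\ge\max\left\{2,\;\tfrac3{11}E'\right\}.
\]
Thus \eqref{eq:inv} holds for the new request. Moreover, $E'\ge2z'+3=2B-1>E+1$. After finitely many steps, we therefore have $B\ge12$.

Now we wait. Let $t_1$ be the time at which the server delivers its request in $z$. Then $\frac{35}2\le E+1\le t_1+z+1<\frac{19}8(z+2)$. This gives $z>5$, and then $\frac38t_1<z$. So before the server returns to the origin, there is a time $r>t_1$ at which it is in position $\frac38r$. We have $\frac{11}8r\ge t_1+z\ge E$. Hence $r\ge B\ge12$ and $r-2>z$.

Release the last request $(r-2,r-2;r+\varepsilon)$. The optimum is at most $r+\varepsilon$, while the server still has to visit both $-1$ and $r-2$. If it visits $-1$ first, it finishes no earlier than $\frac{19}8r$. Otherwise it finishes no earlier than $\frac{21}8r-3\ge\frac{19}8r$. For small $\varepsilon$, this contradicts the assumed ratio.
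\end{proof}

\end{document}
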